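\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\real{\mathbb{R}}
\def\Vol{\operatorname{Vol}_{\rm HT}}
\def\la{\langle}
\def\ra{\rangle}
\begin{document}
\begin{center}
\bf\Large Stochastic complexity and Holmes--Thompson volume\\
in a non-regular family
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We calculate, up to $o(1)$, the minimax regret of a $d$-parameter family whose density vanishes like the $(\kappa-1)$-th power of the distance to a smooth boundary, where $1<\kappa<2$ and every direction of the parameter moves the boundary. The result is an explicit functional of the limit of relative R\'enyi entropy. When this limit is symmetric, the Riemannian volume in Rissanen's formula is replaced by the Holmes--Thompson volume of Amari's Finsler metric. The same functional gives the peak of the limit density of the maximum likelihood estimator, and a sharp bound on the average concentration of any estimator. The regret formula also holds for $\kappa=1$ when the boundary is symmetric.
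\end{abstract}

\section{Introduction}\label{s1}
In a regular $d$-parameter family, the Fisher information $J_\theta$ links the maximum likelihood estimator (MLE) to Riemannian geometry. The limit density of the MLE has the peak $\sqrt{\det (J_\theta/2\pi)}$, a multiple of the Riemannian volume density. The integral of this peak governs
\begin{align*}
S_n(K):=\int \sup_{\theta\in K}p_\theta^n\,d\lambda^n ,
\end{align*}
where $p_\theta^n$ is the density of $n$ independent observations. Shtarkov \cite{Sh} showed that $\log S_n(K)$ is the minimax regret in coding and prediction. Under regularity conditions, Rissanen \cite{Ri} obtained the stochastic complexity formula
\begin{align}
\log S_n(K)=\frac d2\log\frac n{2\pi}+\log\int_K\sqrt{\det J_\theta}\,d\theta+o(1).\label{ris}
\end{align}

Both statements fail when the density behaves like $x^{\kappa-1}$, $\kappa<2$, at a moving end of its support, as it does for beta, gamma and Weibull distributions of shape $\kappa$. Akahira and Takeuchi \cite{AT} used the Hellinger affinity in such families. For location shift families, Hayashi \cite{Ha} calculated the limit of $t^{-\kappa}I^s(p_\theta\|p_{\theta+t})$, where $I^s(p\|q):=-\log\int p^sq^{1-s}d\lambda$ is the relative R\'enyi entropy. At $s=\frac12$, the $\kappa$-th root of this limit is, up to normalization, the Minkowski metric by which Amari \cite{Am} proposed to view the family as a Finsler space. Hayashi pointed out that the relation of this metric to the MLE was unclear, and conjectured that the R\'enyi limits describe the asymptotics of the MLE.

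Much is known about these families by other methods. Limit laws and Poisson limit experiments in one dimension are due to Woodroofe \cite{Wo}, Ibragimov and Has'minskii \cite{IH}, and Janssen and Reiss \cite{JR}; Smith \cite{Sm} treated regression. Lin, Martin and Yang \cite{LMY} bounded the minimax risk, up to a constant factor, by the directional Hellinger limit. Non-regular versions of the Jeffreys prior were proposed in \cite{GS,She}. To our knowledge, none of these works identifies the constant term in a multiparameter analogue of (\ref{ris}). Geometry alone does not predict it, because a Finsler space has several inequivalent notions of volume.

We determine this term for $1<\kappa<2$ in every dimension, under the smoothness and non-degeneracy conditions of Section \ref{s2}. It is always an explicit integral of the R\'enyi limits. If these limits are symmetric under $s\mapsto1-s$, it becomes
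\begin{align}
\log S_n(K)=\frac d\kappa\log n+\log\bigl(c_{\kappa,d}\Vol(K)\bigr)+o(1),\label{main}
\end{align}
where $c_{\kappa,d}$ is an explicit constant and $\Vol$ is the Holmes--Thompson volume \cite{HT} of Amari's metric. In the symmetric case, the regret on convex sets of size $n^{-1/\kappa}$ is also determined by the metric, through its intrinsic volumes. This is a counterpart of the Wills functional formula for Gaussian families \cite{Vi,Mo}. Section \ref{s3} proves both formulas for $\kappa=1$ with a symmetric boundary. Section \ref{s4} shows, for $1<\kappa<2$, that the same quantity is the peak of the limit density of the MLE, and that it is a bound which only estimators asymptotically equivalent to the MLE attain. The range $1\le\kappa<2$ is the natural one: in the families of \cite{Ha}, the likelihood is unbounded for $\kappa<1$, and the limit is quadratic for $\kappa\ge2$.

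The proofs use Pickands' double sum method \cite{Pi}, a Kac--Rice argument, and the theory of valuations. The main new step is the identity (\ref{rho}). It expresses the Kac--Rice density by the Hessian determinant of the exponent of a stable law. In the symmetric case this determinant is the Jacobian of the Legendre map to the cotangent space, where the Holmes--Thompson volume is defined.

\section{Vanishing density case}\label{s2}
Let $1<\kappa<2$, $\beta:=\kappa-1$ and $\epsilon:=n^{-1/\kappa}$. We write $|G|$ for the Lebesgue measure of a set $G$, $\omega_d$ for the volume of the Euclidean unit ball, $D_k:=[-k,k]^d$, and $y_\pm:=\max(\pm y,0)$. We consider probability densities
\begin{align*}
p_\theta(x)=b_\theta(x)_+^{\beta}\,e^{g_\theta(x)},\qquad\theta\in\Theta,
\end{align*}
with respect to a $\sigma$-finite measure $\lambda$, where $\Theta\subset\real^d$ is open. We assume the following conditions, with derivatives taken in $\theta$. The first two are required on some neighborhood of each point, with constants $C,\eta>0$ and a function $M(x)\ge1$ that may depend on the neighborhood.
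\begin{itemize}
\item[(C1)] $b_\theta$ is $C^1$, $|b_\theta|+|\nabla b_\theta|\le C$, and $\nabla b_\theta(x)$ is uniformly continuous in $\theta$, uniformly in $x$. Where $b_\theta>0$, it is $C^2$ and $b_\theta\|\nabla^2b_\theta\|\le C$.
\item[(C2)] $g_\theta$ is $C^2$, $|\nabla g_\theta|+\|\nabla^2g_\theta\|\le M$, and $\int e^{\eta M+g_\theta}d\lambda\le C$.
\item[(C3)] For each $\theta$ there is a finite measure $\mu_\theta$ on $\real^d$, not concentrated on a proper linear subspace, such that
\begin{align*}
\lim_{\theta'\to\theta,\ t\to+0}\frac1t\int\chi\Bigl(\frac{b_{\theta'}}t,\nabla b_{\theta'}\Bigr)e^{g_{\theta'}}d\lambda=\iint\chi(y,v)\,dy\,\mu_\theta(dv)
\end{align*}
for every continuous $\chi$ with compact support in $\real\times\real^d$.
\item[(C4)] Different parameters give different distributions.
\end{itemize}
The measure $\mu_\theta$ records how the boundary moves. Its support is bounded by (C1). For $u\in\real^d$ and $0\le s\le1$, put
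\begin{gather*}
I^s_\theta(u):=\int\bigl(h(s)\la u,v\ra_-^\kappa+h(1-s)\la u,v\ra_+^\kappa\bigr)\mu_\theta(dv),\\
h(s):=\frac{s(1-s\beta)}\kappa B\bigl(1+(1-s)\beta,\,2-\kappa\bigr).
\end{gather*}
Here $B$ is the beta function and $h$ is the function found in \cite{Ha}; note that $h(0)=0$ and $h(1)=1/\kappa$. Amari's metric is the norm $F_\theta(u):=I_\theta^{1/2}(u)^{1/\kappa}$. With $B_\theta^*$ the unit ball of the dual norm $F_\theta^*$, the Holmes--Thompson volume is
\begin{align*}
\Vol(K):=\frac1{\omega_d}\int_K|B_\theta^*|\,d\theta .
\end{align*}
We call the family \emph{symmetric at $\theta$} if $I^s_\theta=I_\theta^{1-s}$ for all $s$.

For example, let $f$ satisfy the conditions of \cite[Section 2]{Ha} with $\kappa_1=\kappa_2=\kappa$. Thus $f$ behaves like $A_1x^\beta$ and $A_2x^\beta$ at distance $x$ from its left and right ends. We also allow gamma and Weibull densities of shape $\kappa$, with $A_2=0$. We can write $f=b_+^\beta e^g$, where $b=f^{1/\beta}$ on the inner side of each end, $b$ is $C^1$ with simple zeros at the ends and is constant far away, and $g=-|x|$ far outside the support. Consider the regression $Y=m(Z,\theta)+\xi$, where $\xi$ has density $f$ and is independent of $Z$. Conditions (C1)--(C4) hold if $m$ is identifiable and $C^2$ in $\theta$ with bounded derivatives, and $\nabla m(Z,\theta)$ is not confined to a proper subspace. In this case
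\begin{align*}
F_\theta(u)^\kappa=h(\tfrac12)(A_1+A_2)\,E|\la u,\nabla m(Z,\theta)\ra|^\kappa .
\end{align*}
The family is symmetric if $A_1=A_2$, or if $\nabla m(Z,\theta)$ has a symmetric law. Another example is the location shift family on $\real^d$ generated by $f=b_+^\beta$, where $b$ is $C^2$, is a negative constant outside a compact set, and has no critical point on $\{b=0\}$. Here (C3) follows from the coarea formula, and the family is symmetric if $f$ is even.

From the limits $I^s_\theta$ we define
\begin{align}
\Psi_\theta(t)&:=\Gamma(1-\kappa)\bigl(e^{-i\pi\kappa/2}I_\theta^0(t)+e^{i\pi\kappa/2}I_\theta^1(t)\bigr)
=-\Gamma(-\kappa)\int(-i\la t,v\ra)^\kappa\mu_\theta(dv),\nonumber\\
\rho(\theta)&:=\frac1{(2\pi)^d}\int_{\real^d}\det\nabla_t^2\Psi_\theta(t)\;e^{-\Psi_\theta(t)}\,dt.\label{rho}
\end{align}
Powers are principal values, and the Hessian is the weak Hessian. The reflection formula for $\Gamma$ gives $\operatorname{Re}\Psi_\theta=(\sigma F_\theta)^\kappa$, where $\sigma^\kappa:=\pi/\Gamma(\frac{\kappa+1}2)^2$. Finally, put
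\begin{align*}
c_{\kappa,j}:=\omega_j\Bigl(\frac{\kappa\sigma}{2\pi}\Bigr)^j\Gamma\Bigl(1+\frac{j\beta}\kappa\Bigr).
\end{align*}

\begin{thm}\label{t1}
Assume $1<\kappa<2$ and {\rm(C1)--(C4)}. For $0<s<1$,
\begin{align}
\lim_{\theta'\to\theta,\ u'\to u,\ t\to+0}\frac{I^s(p_{\theta'}\|p_{\theta'+tu'})}{t^\kappa}=I_\theta^s(u).\label{ren}
\end{align}
The integral {\rm(\ref{rho})} converges absolutely and is positive. For every compact $K\subset\Theta$ with $|K|>0$ and $|\partial K|=0$,
\begin{align}
\log S_n(K)=\frac d\kappa\log n+\log\int_K\rho(\theta)\,d\theta+o(1).\label{reg}
\end{align}
If the family is symmetric at $\theta$, then $\rho(\theta)=c_{\kappa,d}|B_\theta^*|/\omega_d$. In particular, {\rm(\ref{main})} holds if the family is symmetric on $K$.
\end{thm}

Formally putting $\kappa=2$ and $F_\theta(u)^2=\la u,J_\theta u\ra/8$ turns (\ref{main}) into (\ref{ris}). Counting small Hellinger balls would suggest the Busemann volume, whose density is $\omega_d/|\{F_\theta\le1\}|$. By the Blaschke--Santal\'o inequality, that density is strictly larger than the Holmes--Thompson density unless $F_\theta$ is Euclidean.

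For the location shift families of \cite{Ha} described above, (\ref{rho}) gives
\begin{align*}
\rho=\frac\beta\pi\,\Gamma\Bigl(\frac\beta\kappa\Bigr)\operatorname{Re}\Bigl[-\Gamma(-\kappa)\bigl(A_1e^{i\pi\kappa/2}+A_2e^{-i\pi\kappa/2}\bigr)\Bigr]^{1/\kappa}.
\end{align*}
For gamma and Weibull distributions this equals $\beta(A_1\Gamma(-\kappa))^{1/\kappa}/\Gamma(1/\kappa)$. The expression is not a function of $A_1+A_2$ alone. Hence, without symmetry, Amari's metric does not determine $\rho$, and the dependence of $I^s_\theta$ on $s$ is needed.

To state the local result, recall that a function $V$ on compact convex sets is a \emph{valuation} if $V(G\cup G')+V(G\cap G')=V(G)+V(G')$ whenever $G\cup G'$ is convex. We use three facts about continuous translation invariant valuations on $\real^d$.
\begin{itemize}
\item Each is uniquely a sum of such valuations that are homogeneous of degrees $0,\dots,d$ (McMullen; see \cite[Chapter 6]{Sc}).
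\item One of degree $d$ is a multiple of volume (Hadwiger; see \cite[Chapter 6]{Sc}).
\item An even one of degree $j$ is determined by its restrictions to the $j$-dimensional subspaces (Klain \cite{Kl}).
\end{itemize}
The $j$-th \emph{Holmes--Thompson intrinsic volume} $V_j$ of a norm is the even valuation of this kind, of degree $j$, that equals the Holmes--Thompson volume of the restricted norm on each $j$-dimensional subspace \cite{SW,FW}. In particular $V_0=1$. Its existence for $F_\theta$ also follows from the proof below.

\begin{thm}\label{t2}
Assume $1<\kappa<2$ and {\rm(C1)--(C4)}, and let the family be symmetric at $\theta$. For every non-empty compact convex $G\subset\real^d$,
\begin{align}
\lim_{n\to\infty}S_n(\theta+n^{-1/\kappa}G)=\sum_{j=0}^dc_{\kappa,j}V_j(G),\label{wills}
\end{align}
where the $V_j$ belong to the norm $F_\theta$.
\end{thm}

Both proofs use the following limit experiment and the five lemmas at the end of this section. Fix $\theta$ and write $\mu:=\mu_\theta$. Put $w(y):=y^\beta$ for $y\ge1$ and $w(y):=e^{y-1}$ for $y<1$. Let $P_u$ and $Q$ be the laws of the Poisson processes $\{(y_i,v_i)\}$ on $\real\times\real^d$ with intensities $(y+\la u,v\ra)_+^\beta\,dy\,\mu(dv)$ and $w(y)\,dy\,\mu(dv)$. With $\bar v:=\int v\,d\mu$ and $c_w:=\iint(w(y)-y_+^\beta)\,dy\,d\mu$, define
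\begin{gather*}
L_R(u):=e^{c_w-R^\beta\la u,\bar v\ra}\prod_{y_i\le R}\frac{(y_i+\la u,v_i\ra)_+^\beta}{w(y_i)},\\
L:=\lim_{R\to\infty}L_R,\qquad W_\theta(G):=E_Q\sup_{u\in G}L(u).
\end{gather*}

\begin{proof}[Proof of Theorem \ref{t1}]
Apply Lemma \ref{l2} to $L_n(0)^sL_n(u_n)^{1-s}$, with $n=\lfloor t^{-\kappa}\rfloor$ and $u_n=tu'/\epsilon$. Together with (\ref{aff}), this gives (\ref{ren}). The assertions about $\rho$ are in Lemmas \ref{l4} and \ref{l5}. It remains to prove (\ref{reg}). Lemma \ref{l2} gives
\begin{align}
S_n(\theta_n+\epsilon G)\to W_\theta(G)\qquad\text{for $\theta_n\to\theta$ and compact $G$.}\label{loc}
\end{align}

Tile $\real^d$ by cubic cells of side $\epsilon$, and group them into blocks of side $k\epsilon$. By Lemma \ref{l3}, $S_n(D)\le Ck^d$ for each block $D$ near $K$. Hence (\ref{loc}) and bounded convergence give
\begin{align}
\epsilon^d\sum_DS_n(D)\to\int_Kk^{-d}W_\theta([0,k]^d)\,d\theta.\label{sum}
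\end{align}
This holds for the sum over the blocks that meet $K$. Since $|\partial K|=0$, it also holds for the sum over the blocks contained in $K$. The first sum is an upper bound for $\epsilon^dS_n(K)$.

For the lower bound, put $f_D:=\sup_Dp_\theta^n$ for the blocks contained in $K$, and use
\begin{align*}
\max_Df_D\ge\sum_Df_D-\sum_{D\ne D'}\min(f_D,f_{D'}).
\end{align*}
Bound each minimum by the sum, over pairs of cells in $D$ and $D'$, of the geometric mean of the two suprema. For $j\in\mathbb Z^d$, at most $d|j|k^{d-1}$ cells of $D$ leave $D$ when shifted by $\epsilon j$. Lemma \ref{l3} therefore gives
\begin{align*}
\sum_{D':D'\ne D}\int\min(f_D,f_{D'})\,d\lambda^n\le Ck^{d-1}\sum_j|j|e^{-c|j|^\kappa}\le C'k^{d-1}.
\end{align*}
There are at most $|K|(k\epsilon)^{-d}$ such blocks $D$. Thus every limit point of $\epsilon^dS_n(K)$ is within $C'|K|/k$ of the right side of (\ref{sum}). Let $k\to\infty$, and use (\ref{top}) and bounded convergence.
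\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By (\ref{loc}) the limit is $W_\theta(G)$. Let $G$, $G'$ and $G\cup G'$ be compact and convex. The segment joining maximizers of $L$ on $G$ and on $G'$ meets $G\cap G'$. Since $L$ is log-concave,
\begin{align*}
\max_{G\cap G'}L=\min\bigl(\max_GL,\max_{G'}L\bigr).
\end{align*}
Hence $W_\theta$ is a valuation. It is continuous by dominated convergence, translation invariant by (\ref{shift}), and even by Lemma \ref{l5}. Its homogeneous parts $W_0=1,W_1,\dots,W_d$ inherit these properties.

On a $j$-dimensional subspace $E$, the parts of degree above $j$ vanish, and $W_j$ is a multiple of volume. The subfamily $\{p_{\theta+u}:u\in E\}$ satisfies (C1)--(C4), with $\mu$ projected onto $E$. It is symmetric at $\theta$ and has the norm $F_\theta|_E$. Applying (\ref{top}) and Lemma \ref{l5} to it shows that $W_j/c_{\kappa,j}$ is the Holmes--Thompson volume on $E$. By Klain's theorem, $W_j=c_{\kappa,j}V_j$.
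\end{proof}

\begin{lem}\label{l1}
The following holds $Q$-almost surely. The limit $L$ exists locally uniformly, and is continuous and log-concave. On $\{L>0\}$, the function $\ell:=\log L$ is $C^2$ with negative definite Hessian. If $L\not\equiv0$, then $L$ vanishes at infinity and has a unique maximizer $\hat u$.

Moreover, $L(u)=dP_u/dQ$, and
\begin{align}
E_Q\,L(0)^sL(u)^{1-s}&=e^{-I_\theta^s(u)}\qquad(0<s<1),\label{aff}\\
E_Q\,\Phi\bigl(L(u+\cdot)\bigr)&=E_Q\,\Phi(L)\label{shift}
\end{align}
for every measurable functional $\Phi\ge0$ with $\Phi(cf)=c\Phi(f)$ for $c\ge0$.
\end{lem}

\begin{lem}\label{l2}
Let $\theta_n\to\theta$, where $n$ runs through any sequence tending to infinity. There are positive probability densities $q_n$ under which $L_n(u):=p^n_{\theta_n+\epsilon u}/q_n$ converges in law in $C(D_k)$ to $L$ under $Q$, for every $k$. For large $n$, $\max_{D_k}L_n$ has a bounded second moment.
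\end{lem}

\begin{lem}\label{l3}
Put $\bar p^{\,n}_\theta:=\sup_{u\in D_1}p^n_{\theta+\epsilon u}$. For each compact $K'\subset\Theta$ there are $C,c>0$ such that, for large $n$ and all $\theta,\theta'\in K'$,
\begin{align*}
\int\sqrt{\bar p^{\,n}_\theta\,\bar p^{\,n}_{\theta'}}\,d\lambda^n\le Ce^{-cn|\theta-\theta'|^\kappa}.
\end{align*}
\end{lem}

\begin{lem}\label{l4}
The integral {\rm(\ref{rho})} converges absolutely and is positive. For Borel sets $G$,
\begin{gather}
E_Q[L(\hat u);\,\hat u\in G]=\rho(\theta)|G|,\label{kr}\\
\lim_{k\to\infty}k^{-d}W_\theta([0,k]^d)=\rho(\theta).\label{top}
\end{gather}
\end{lem}

\begin{lem}\label{l5}
If the family is symmetric at $\theta$, then $\rho(\theta)=c_{\kappa,d}|B_\theta^*|/\omega_d$ and $W_\theta(-G)=W_\theta(G)$.
\end{lem}

\section{Jump case}\label{s3}
Now let $\kappa=1$, and read $y_+^0$ as the indicator of $y>0$. All definitions of $I_\theta^s$, $F_\theta$ and $c_{\kappa,j}$ are kept, so $h(s)=s$ and $c_{1,j}=2^{-j}\omega_j$. For any $\kappa$, let $\bar\mu_\theta$ be the image of $|v|^\kappa\mu_\theta(dv)$ under $v\mapsto v/|v|$. We assume here that $\bar\mu_\theta$ is even. For $\kappa=1$ and $d\ge2$, this is stronger than the symmetry of $I_\theta^s$.

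\begin{thm}\label{t3}
Assume $\kappa=1$ and {\rm(C1)--(C4)}, and let $\bar\mu_\theta$ be even for every $\theta$. Then {\rm(\ref{ren})}, {\rm(\ref{main})} and {\rm(\ref{wills})} hold, for the same sets $K$ and $G$ as above.
\end{thm}

For example, take the shifts of the uniform distribution on a centrally symmetric convex body $\mathcal C$ with $C^2$ boundary. Then $B_\theta^*=\Pi\mathcal C/|\mathcal C|$, where $\Pi\mathcal C$ is the projection body, and
\begin{align*}
S_n(K)\sim\Bigl(\frac n{2|\mathcal C|}\Bigr)^d|\Pi\mathcal C|\,|K|.
\end{align*}

\begin{proof}
The proof of (\ref{reg}) used only Lemma \ref{l3}, (\ref{loc}) and (\ref{top}). The next lemma supplies these, with $\rho(\theta):=c_{1,d}|B_\theta^*|/\omega_d$, together with the other assertions.
\end{proof}

\begin{lem}\label{l6}
Under the assumptions of Theorem \ref{t3}, the relations {\rm(\ref{ren})} and {\rm(\ref{loc})} and Lemma \ref{l3} hold. For compact convex $G$, $W_\theta(G)=\sum_jc_{1,j}V_j(G)$.
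\end{lem}

The last identity reduces to a classical count of the cells of a Poisson hyperplane process \cite[Chapter 10]{SWe}.

\section{Relation between main results and the MLE}\label{s4}
Let $K$ be as in Theorem \ref{t1}, and let $\hat\theta_n$ be any measurable maximizer of the likelihood on $K$. For a sequence of estimators $\vec T=\{T_n\}$, we measure the concentration at the true value by
\begin{align*}
\alpha_n(\delta)&:=\frac1{\omega_d\delta^d}\int_Kp_\theta^n\{|T_n-\theta|\le\delta\epsilon\}\,d\theta,\\
\alpha(\vec T)&:=\limsup_{\delta\to+0}\liminf_{n\to\infty}\alpha_n(\delta).
\end{align*}
This is the small-ball limit of the criterion of Weiss and Wolfowitz \cite{WW}, integrated over $\theta$ to exclude superefficiency. One expects it to favor the MLE. The point of the next theorem is the value of the bound.

\begin{thm}\label{t4}
Assume $1<\kappa<2$ and {\rm(C1)--(C4)}.
\begin{itemize}
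\item[\rm(i)] For $\theta$ in the interior of $K$, $n^{1/\kappa}(\hat\theta_n-\theta)$ converges in law under $p_\theta^n$. The limit has a continuous density $\varphi_\theta$, whose unique maximum is $\varphi_\theta(0)=\rho(\theta)$.
\item[\rm(ii)] Every $\vec T$ satisfies $\alpha(\vec T)\le\int_K\rho\,d\theta$. Equality holds if and only if
\begin{align}
\int_Kp_\theta^n\{|T_n-\hat\theta_n|>\eta\epsilon\}\,d\theta\to0\quad\text{for every }\eta>0.\label{eq}
\end{align}
\item[\rm(iii)] Under the minimax density $\max_Kp_\theta^n/S_n(K)$, the law of $\hat\theta_n$ converges to the probability measure on $K$ proportional to $\rho(\theta)\,d\theta$.
\end{itemize}
\end{thm}

In a symmetric family, the bound in (ii) is $c_{\kappa,d}\Vol(K)$. By (iii), the normalized Holmes--Thompson volume then has the role that the Jeffreys prior has for regret in a regular family.

\begin{proof}
(i) Put $Z_n(u):=p^n_{\theta+\epsilon u}/p_\theta^n$ on $U_n:=(K-\theta)/\epsilon$. Apply Lemma \ref{l2} to $L_n(0)\chi(L_n/L_n(0))$, with $\chi$ bounded and continuous. It follows that $Z_n$ under $p_\theta^n$ converges in law on every $D_k$ to $L/L(0)$ under $P_0$. By Lemma \ref{l3}, for $j\in\mathbb Z^d$,
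\begin{align*}
E_\theta\Bigl(\sup_{(j+D_1)\cap U_n}Z_n\Bigr)^{1/2}\le Ce^{-c|j|^\kappa}.
\end{align*}
So the supremum and the integral of $Z_n$ outside $D_k$ tend to $0$ in probability as $k\to\infty$, uniformly for large $n$. Since $Z_n(0)=1$ and $L$ has a unique maximizer, $(\hat\theta_n-\theta)/\epsilon$ converges in law to $\hat u$ under $P_0$.

Let $D:=[0,1]^d$. By (\ref{shift}), for a Borel set $G$,
\begin{align*}
P_0\{\hat u\in G\}&=\int E_Q[L(0);\,\hat u\in G,\ \hat u+a\in D]\,da\\
&=\int E_Q[L(a);\,\hat u-a\in G,\ \hat u\in D]\,da .
\end{align*}
Thus $\varphi_\theta(u)=E_Q[L(\hat u-u);\,\hat u\in D]$. The integrand is continuous in $u$, is at most $L(\hat u)$, and is strictly smaller for $u\ne0$. Now (\ref{kr}) gives the assertion.

(ii) Put $\hat p:=\max_Kp_\theta^n$. Let $\check p$ be the supremum of $p^n_\theta$ over $\theta\in K$ with $|\theta-\hat\theta_n|\ge\eta\epsilon$, and let $\mathcal E_n:=\{|T_n-\hat\theta_n|>2\eta\epsilon\}$. For $\delta<\eta$, integrating first in $\theta$ gives
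\begin{align}
\alpha_n(\delta)\le\epsilon^dS_n(K)-\epsilon^d\int_{\mathcal E_n}(\hat p-\check p)\,d\lambda^n.\label{gap}
\end{align}
The bound follows from (\ref{reg}). If (\ref{eq}) holds, then by (i) $\alpha_n(\delta)$ tends to the integral over $K$ of the average of $\varphi_\theta$ on the ball of radius $\delta$. This tends to $\int_K\rho\,d\theta$ as $\delta\to0$.

Conversely, equality forces the last term of (\ref{gap}) to tend to $0$. That term is at least $\int_KE_\theta[Y_n;\mathcal E_n]\,d\theta$, where
\begin{align*}
Y_n:=\frac{\epsilon^d(\hat p-\check p)}{\int_Kp^n_{\theta'}d\theta'}=\frac{(\hat p-\check p)/p_\theta^n}{\int_{U_n}Z_n\,du}.
\end{align*}
Let $\theta$ be interior. By the proof of (i), the last denominator is bounded in probability. The last numerator is bounded away from $0$ in probability, because the limit process has a unique maximizer and vanishes at infinity. For every $t>0$, Markov's inequality and Fatou's lemma give
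\begin{align*}
\limsup_n\int_Kp_\theta^n(\mathcal E_n)\,d\theta\le\int_K\limsup_np_\theta^n\{Y_n<t\}\,d\theta .
\end{align*}
The right side tends to $0$ as $t\to0$, which proves (\ref{eq}).

(iii) For closed $K_1\subset K$, the probability of $\hat\theta_n\in K_1$ is at most $S_n(K_1)/S_n(K)$. The upper bound in the proof of (\ref{reg}) holds for every compact set. Hence the upper limit of this ratio is at most $\int_{K_1}\rho/\int_K\rho$, and the portmanteau theorem applies.
\end{proof}

\section{Conclusion}
For $1<\kappa<2$ and under (C1)--(C4), the limit of relative R\'enyi entropy gives both the stochastic complexity and the optimal concentration of an estimator. In a symmetric family, both are measured by the Holmes--Thompson volume of Amari's metric. Theorem \ref{t4} concerns small balls, and does not assert that the MLE is optimal for other losses. We have not treated families that also have regular parameters, or the asymmetric jump case.

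\appendix
\section{Proof of Lemma \ref{l1}}\label{aA}
Fix $k$, and take $R\ge1$ so large that $|\la u,v\ra|\le R/2$ for $u\in D_k$ and $v$ in the support of $\mu$. For $R'>R$ we have $L_{R'}=L_Re^\Delta$ on $D_k$, where
\begin{align*}
\Delta(u)=\Bigl\la u,\ \beta\sum\frac{v_i}{y_i}-(R'^\beta-R^\beta)\bar v\Bigr\ra
+\beta\sum\Bigl[\log\Bigl(1+\frac{\la u,v_i\ra}{y_i}\Bigr)-\frac{\la u,v_i\ra}{y_i}\Bigr]
\end{align*}
and the sums run over $R<y_i\le R'$. The vector in the first term is a centered martingale in $R'$ with variance at most $CR^{\kappa-2}$. The summands of the second term have $C^2$ norm at most $Cy_i^{-2}$, and $E_Q\sum_{y_i>R}y_i^{-2}\le CR^{\kappa-2}$. Hence $\Delta$ converges almost surely in $C^2(D_k)$. So $L$ exists and is continuous and log-concave, and on $\{L>0\}$
\begin{align*}
-\nabla^2\ell(u)=\beta\,\Sigma(u),\qquad\Sigma(u):=\sum_i\frac{v_iv_i^{\top}}{(y_i+\la u,v_i\ra)^2}.
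\end{align*}
This matrix is positive definite, because the $v_i$ span $\real^d$ almost surely.

On $\{y\le R\}$ both intensities are finite, and the density of $P_u$ with respect to $Q$ is $L_R(u)\exp O(R^{\kappa-2})$. Its second moment is at most
\begin{align*}
\exp\iint\frac{((y+\la u,v\ra)_+^\beta-w(y))^2}{w(y)}\,dy\,d\mu<\infty .
\end{align*}
By martingale convergence in $L^2$, $L(u)=dP_u/dQ$. Passing to the limit in the formula for finite Poisson processes, $-\log E_QL(0)^sL(u)^{1-s}$ equals
\begin{align*}
\iint\Bigl[sy_+^\beta+(1-s)(y+\la u,v\ra)_+^\beta-y_+^{s\beta}(y+\la u,v\ra)_+^{(1-s)\beta}\Bigr]dy\,d\mu .
\end{align*}
If $\la u,v\ra=-a<0$, the inner integral has the form $a^\kappa\tilde h(s)$ by scaling. It also equals
\begin{align*}
\frac{sa^\kappa}\kappa+\int_0^\infty\bigl[s(y+a)^\beta+(1-s)y^\beta-(y+a)^{s\beta}y^{(1-s)\beta}\bigr]dy .
\end{align*}
Differentiating twice at $a=1$ gives
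\begin{align*}
\kappa\beta\,\tilde h(s)=s\beta(1-s\beta)\int_0^\infty(y+1)^{s\beta-2}y^{(1-s)\beta}dy,
\end{align*}
so $\tilde h=h$. For $\la u,v\ra>0$, exchange $s$ and $1-s$. This proves (\ref{aff}).

For homogeneous $\Phi$, the number $E_Q\Phi(L)$ is the same for all dominating measures that admit continuous densities, as one sees by comparing two of them with their sum. It is therefore unchanged by a bijection of the sample space, or by adjoining data whose conditional law does not depend on $u$. The map $(y,v)\mapsto(y+\la u,v\ra,v)$ carries $P_{u+u'}$ to $P_{u'}$ for all $u'$, which proves (\ref{shift}).

Finally, for each rational $u_0$,
\begin{align*}
E_Q\int\sqrt{L(u_0)L(u)}\,du=\int e^{-F_\theta(u)^\kappa}du<\infty .
\end{align*}
So $\sqrt L$ is almost surely integrable. For $0<t<\sup L$, the set $\{L>t\}$ is open, convex and of finite volume, hence bounded. Thus $L$ vanishes at infinity. If $L\not\equiv0$, it has a maximizer, which is unique by the strict concavity of $\ell$.

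\section{Proof of Lemma \ref{l2}}\label{aB}
\subsection{Uniform estimates}\label{aB1}
Fix $k$ and a compact $K'\subset\Theta$. Constants are uniform in $\theta\in K'$, $u\in D_k$ and small $\epsilon$. Put
\begin{gather*}
y:=b_\theta/\epsilon,\qquad v:=\nabla b_\theta,\qquad\Lambda:=\epsilon^{-1}e^{g_\theta}\lambda,\\
\phi_u:=(b_{\theta+\epsilon u}/\epsilon)_+^\beta\,e^{g_{\theta+\epsilon u}-g_\theta},
\end{gather*}
and write $w$ for $w(y)$. Then $np_{\theta+\epsilon u}\lambda=\phi_u\Lambda$. By (C2), (C3) and compactness, $\Lambda\{|y|\le t\}\le Ct$ for all $t>0$. Consequently,
\begin{gather}
\int_{y>t}y^{\beta-2}d\Lambda\le Ct^{\kappa-2},\qquad
\int_{0<y\le t}y^{\beta-1}d\Lambda\le Ct^\beta,\nonumber\\
\int_{y<-t}w\,d\Lambda\le C(1+t)e^{-t}.\label{b1}
\end{gather}
Since $w\le C\epsilon^{-\beta}$, (C2) gives, for each fixed $c$,
\begin{align}
\int(\epsilon M)^2e^{c\epsilon M}w\,d\Lambda\le C\epsilon^{2-\kappa}.\label{b2}
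\end{align}

Choose $R_0\ge1$ with $|b_{\theta+\epsilon u}-b_\theta|\le\epsilon R_0/2$. On $\{y>0\}$ put
\begin{align*}
\zeta:=\beta v/y+\epsilon\nabla g_\theta,\qquad z_1:=y^{-1}+\epsilon M,\qquad z_2:=y^{-2}+\epsilon^2M .
\end{align*}
By (C1), $\|\nabla^2\log b_\theta\|\le Cb_\theta^{-2}$. Taylor's formula, and the vanishing of $\phi_u$ for $y<-R_0$, give
\begin{align}
|\log(\phi_u/w)-\la u,\zeta\ra|&\le C_1z_2&&\text{on }\{y>R_0\},\label{b3}\\
\phi_u/w&\le C_1e^{C_1\epsilon M}&&\text{on }\{y\le R_0\}.\label{b4}
\end{align}
On $\{y>R_0\}$ we have $|\zeta|\le Cz_1$ and $z_2\le\min(z_1,z_1^2)$. For $R\ge R_0$,
\begin{align}
\int_{y>R}z_1^2e^{cz_1}w\,d\Lambda\le C(R^{\kappa-2}+\epsilon^{2-\kappa}).\label{b5}
\end{align}

These estimates imply $\int|\phi_u-\phi_0-\la u,\zeta\ra\phi_0|\,d\Lambda\le C$. Since $\int\phi_ud\Lambda=n$ for all $u$, the vector
\begin{align*}
\int_{y>0}\zeta\phi_0\,d\Lambda=\epsilon^{-\beta}\int_{b_\theta>0}\nabla p_\theta\,d\lambda
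\end{align*}
stays bounded as $\epsilon\to0$. It is therefore zero, and
\begin{align}
\int_{y>R}\zeta w\,d\Lambda=-\int_{0<y\le R}\zeta y^\beta d\Lambda.\label{b6}
\end{align}
For fixed $R$, the right side is bounded, by (\ref{b1}) and (\ref{b2}).

For each vertex $a$ of $D_k$, define $\psi_a:=\exp(\la a,\zeta\ra+C_1z_2)$ on $\{y>R_0\}$, and $\psi_a:=C_1e^{C_1\epsilon M}$ elsewhere. A linear function on $D_k$ is maximal at a vertex. Thus (\ref{b3}) and (\ref{b4}) give
\begin{align}
\sup_{u\in D_k}\prod_{i=1}^n\frac{\phi_u}w(x_i)\le\max_a\prod_{i=1}^n\psi_a(x_i).\label{b7}
\end{align}
On $\{y>R_0\}$ we have $\psi_a-1=\la a,\zeta\ra+O(z_1^2e^{cz_1})$. Hence (\ref{b1}), (\ref{b2}), (\ref{b5}) and (\ref{b6}) give
\begin{align}
\Bigl|\int(\psi_a-1)w\,d\Lambda\Bigr|\le C,\qquad\int(\psi_a-1)^2w\,d\Lambda\le C.\label{b8}
\end{align}

\subsection{Convergence}\label{aB2}
Use this notation at $\theta_n$. Put
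\begin{align*}
N:=\int w\,d\Lambda=n+\int(w-y_+^\beta)\,d\Lambda .
\end{align*}
By (C3) and (\ref{b1}), $N-n\to c_w$. Let $q_n$ be the density of $(w\Lambda/N)^{\otimes n}$. Then
\begin{align*}
L_n(u)=(N/n)^n\prod_{i=1}^n\frac{\phi_u}w(x_i),\qquad(N/n)^n\to e^{c_w}.
\end{align*}
By (\ref{b7}) and (\ref{b8}), $E\max_{D_k}L_n^2\le C2^d(1+C/n)^n$, which is bounded.

Fix $R\ge R_0$. By (C3) and (\ref{b1}), the pairs $(y_i,v_i)$ with $y_i\le R$ converge in law to the finite Poisson process that $Q$ induces on $\{y\le R\}$. By (\ref{b2}), $\epsilon M\to0$ in probability at these observations. By (C1), uniformly in $u\in D_k$,
\begin{align*}
\phi_u=(y+\la u,v\ra+o(1))_+^\beta\,e^{O(\epsilon M)} .
\end{align*}
So the product over these observations converges in law to the product in $L_R$.

For the other observations, (\ref{b6}), (C3), (\ref{b1}) and (\ref{b2}) give
\begin{align*}
E\sum_{y_i>R}\zeta(x_i)\to-\bar v\int_0^R\beta y^{\beta-1}dy=-R^\beta\bar v .
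\end{align*}
By (\ref{b5}), the variance of this sum and the mean of $\sum_{y_i>R}z_2(x_i)$ are at most $C(R^{\kappa-2}+\epsilon^{2-\kappa})$. With (\ref{b3}), we obtain $L_n=L_{n,R}\,e^{\Delta_{n,R}}$, where $L_{n,R}$ converges in law to $L_R$ and
\begin{align*}
\limsup_nE\max_{D_k}|\Delta_{n,R}|\le CR^{(\kappa-2)/2}.
\end{align*}
Since $\max_{D_k}L_n$ is bounded in probability and $L_R\to L$, letting $R\to\infty$ completes the proof.

\section{Proof of Lemma \ref{l3}}\label{aC}
Relation (\ref{ren}) was derived from Lemmas \ref{l1} and \ref{l2} alone. It shows that $\theta\mapsto\sqrt{p_\theta}$ is continuous in $L^2(\lambda)$. Moreover,
\begin{align*}
\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|^2\ge c|\theta-\theta'|^\kappa\qquad\text{on }K' .
\end{align*}
Otherwise there are convergent sequences along which the ratio of the two sides tends to $0$. If their limits differ, this contradicts (C4). If they agree, it contradicts (\ref{ren}), because $F_\theta$ is a norm.

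Take $k=1$ in Section \ref{aB1}, and define $r_a$ by $nr_a\lambda=\psi_aw\Lambda$. By (\ref{b7}), $\bar p^{\,n}_\theta\le\max_ar_a^{\otimes n}$. By (\ref{b8}) and $\int|w-y_+^\beta|\,d\Lambda\le C$,
\begin{align*}
\int r_a\,d\lambda\le1+\frac Cn,\qquad\|\sqrt{r_a}-\sqrt{p_\theta}\|^2\le\frac Cn .
\end{align*}
Let $r$ and $r'$ be such functions for $\theta$ and $\theta'$. Then
\begin{align*}
\int\sqrt{rr'}\,d\lambda&=\frac12\Bigl(\int r\,d\lambda+\int r'd\lambda-\|\sqrt r-\sqrt{r'}\|^2\Bigr)\\
&\le1+\frac Cn-\frac14\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|^2 .
\end{align*}
Raise this to the $n$-th power, and sum over the $4^d$ pairs of vertices.

\section{Proof of Lemma \ref{l4}}\label{aD}
\subsection{The weighted density of the score}
Under $P_0$, the points $(r_i,v_i):=(1/y_i,v_i)$ have intensity $r^{-1-\kappa}dr\,\mu(dv)$ on $r>0$. By Appendix \ref{aA}, $\Xi:=\nabla\ell(0)/\beta$ is the centered sum of the $r_iv_i$, and $\Sigma(0)=\sum r_i^2v_iv_i^\top$. Since
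\begin{align*}
\int_0^\infty(e^{ira}-1-ira)r^{-1-\kappa}dr=\Gamma(-\kappa)(-ia)^\kappa,
\end{align*}
the vector $\Xi$ has characteristic function $e^{-\Psi}$, where $\Psi:=\Psi_\theta$. As $\operatorname{Re}\Psi(t)\ge c|t|^\kappa$, it has a density $p_\Xi$ given by Fourier inversion.

By the Cauchy--Binet formula, $\det\Sigma(0)$ is the sum of $\det(r_1v_1,\dots,r_dv_d)^2$ over all sets of $d$ points. Adding points to the process adds their vectors $rv$ to $\Xi$. The multivariate Mecke formula \cite[Theorem 4.4]{LP} therefore gives, for measurable $\chi\ge0$,
\begin{gather}
E_{P_0}[\chi(\Xi)\det\Sigma(0)]=\int\chi(z)\rho_z\,dz,\label{d1}\\
\rho_z:=\frac1{d!}\int\det(v_1,\dots,v_d)^2\int_{(0,\infty)^d}p_\Xi\Bigl(z-\sum_jr_jv_j\Bigr)\prod_jr_j^{1-\kappa}\,dr\,d\mu^{\otimes d}.\nonumber
\end{gather}
Insert the factor $e^{-\eta\sum r_j}$ and the inversion formula for $p_\Xi$. The integral over $r_j$ is then $\Gamma(2-\kappa)(\eta-i\la t,v_j\ra)^{\kappa-2}$. The remaining integrand is bounded, uniformly in $\eta$ and $z$, by a multiple of
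\begin{align}
\det(v_1,\dots,v_d)^2\,e^{-c|t|^\kappa}\prod_j|\la t,v_j\ra|^{\kappa-2}.\label{d2}
\end{align}
This function is integrable for $dt\,d\mu^{\otimes d}$. Indeed, for independent $v_j$ substitute $x_j=\la t,v_j\ra$. Since $|x|\le C|t|$, the integral over $t$ is at most
\begin{align*}
|\det(v_1,\dots,v_d)|\int e^{-c'|x|^\kappa}\prod_j|x_j|^{\kappa-2}dx,
\end{align*}
which is bounded because $\kappa>1$.

Now let $\eta\to0$, using monotone convergence in the original integral and dominated convergence in the transformed one. The weak Hessian of $\Psi$ is
\begin{align*}
\nabla^2\Psi(t)=\Gamma(2-\kappa)\int(-i\la t,v\ra)^{\kappa-2}vv^\top\mu(dv),
\end{align*}
where the integral converges absolutely for almost every $t$. The Cauchy--Binet formula for integrals then yields
\begin{align*}
\rho_z=\frac1{(2\pi)^d}\int e^{-i\la t,z\ra}\det\nabla^2\Psi(t)\,e^{-\Psi(t)}dt .
\end{align*}
This integral converges absolutely. So $\rho_z$ is continuous in $z$, and $\rho_0=\rho(\theta)$.

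\subsection{The maximizer}
On $\{L>0\}$, the map $\nabla\ell/\beta$ is injective, with Jacobian matrix $-\Sigma$. Let $u_z$ be the preimage of $z$ when it exists, and put $m_z(G):=E_Q[L(u_z);\,u_z\in G]$. Change of variables, (\ref{shift}) and (\ref{d1}) give
\begin{align*}
\int\chi(z)m_z(G)\,dz=E_Q\int_GL(u)\,\chi\Bigl(\frac{\nabla\ell(u)}\beta\Bigr)\det\Sigma(u)\,du=|G|\int\chi(z)\rho_z\,dz .
\end{align*}
Let $G$ be a closed cube with interior $G^\circ$. Then $m_z(G)=m_z(G^\circ)=\rho_z|G|$ for almost every $z$, and hence along some sequence $z\to0$.

If $L\not\equiv0$, the inverse function theorem shows that $u_z$ exists for small $z$ and tends to $\hat u$. The integrands are bounded by $\max_GL$, which is integrable by Lemma \ref{l2}. Fatou's lemma, used in both directions, gives
\begin{align*}
m_0(G^\circ)\le\rho(\theta)|G|\le m_0(G).
\end{align*}
Comparing with slightly larger and smaller cubes proves (\ref{kr}). Since $m_0\ne0$, we have $\rho(\theta)>0$.

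Finally, let $G=[0,k]^d$. If $\hat u\notin G$, log-concavity shows that $\max_GL$ is attained on $\partial G$. Cover $\partial G$ by $2dk^{d-1}$ unit cubes and use (\ref{shift}). Then
\begin{align*}
\rho(\theta)k^d\le W_\theta(G)\le\rho(\theta)k^d+2dk^{d-1}W_\theta([0,1]^d),
\end{align*}
which proves (\ref{top}).

\section{Proof of Lemma \ref{l5}}\label{aE}
By symmetry, $\Psi=(\sigma F_\theta)^\kappa=c_0\int|\la t,v\ra|^\kappa d\mu$ with a constant $c_0>0$. The gradient of a norm has dual norm one. Hence $F_\theta^*(\nabla\Psi)=\kappa\sigma(\sigma F_\theta)^\beta$, and
\begin{align*}
e^{-\Psi(t)}=\gamma(\nabla\Psi(t)),\qquad\gamma(p):=\exp\Bigl[-\Bigl(\frac{F_\theta^*(p)}{\kappa\sigma}\Bigr)^{\kappa/\beta}\Bigr].
\end{align*}
We substitute $p=\nabla\Psi(t)$ in (\ref{rho}). To justify this, put
\begin{align*}
\Psi^\eta(t):=c_0\int(\eta^2+\la t,v\ra^2)^{\kappa/2}d\mu,\qquad0<\eta\le1 .
\end{align*}
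This function is smooth and superlinear, with positive definite Hessian. So its gradient is a diffeomorphism of $\real^d$, and
\begin{align*}
\int\gamma(\nabla\Psi^\eta)\det\nabla^2\Psi^\eta\,dt=\int\gamma(p)\,dp=(\kappa\sigma)^d\,\Gamma\Bigl(1+\frac{d\beta}\kappa\Bigr)|B_\theta^*| .
\end{align*}
By convexity, $|t||\nabla\Psi^\eta(t)|\ge\Psi^\eta(t)-\Psi^\eta(0)\ge c|t|^\kappa-C$. Thus $\gamma(\nabla\Psi^\eta)\le Ce^{-c'|t|^\kappa}$. Also, the second derivative of $(\eta^2+a^2)^{\kappa/2}$ in $a$ is at most $\kappa|a|^{\kappa-2}$. After expanding the determinant by the Cauchy--Binet formula, the integrand is dominated by a function of the form (\ref{d2}). As $\eta\to0$, the left side therefore tends to $(2\pi)^d\rho(\theta)$. This proves the first assertion.

For the second, discard the points with $v=0$ and apply $(y,v)\mapsto(y/|v|,v/|v|)$. This replaces $\mu$ by $\bar\mu_\theta$ in the definition of $P_u$. The conditional law of the discarded data does not depend on $u$, so $W_\theta$ is unchanged, by Appendix \ref{aA}. Since $\Psi$ is real, $\Xi$ has a symmetric law. Its L\'evy measure is then symmetric, and so is the spherical part $\bar\mu_\theta$ of that measure. Hence $v\mapsto-v$ exchanges the reduced laws $P_u$ and $P_{-u}$, and $W_\theta(-G)=W_\theta(G)$.

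\section{Proof of Lemma \ref{l6}}
Evenness gives $\bar v=0$. We follow Appendix \ref{aB} with $\beta=0$, $\zeta=\epsilon\nabla g_\theta$, $z_1=\epsilon M$ and $z_2=\epsilon^2M$. The second estimate in (\ref{b1}) is not needed, because $\zeta$ has no term $v/y$. Identity (\ref{b6}) was used only to bound $\int_{y>R}\zeta w\,d\Lambda$ and to find its limit. This integral is now bounded by (C2). It tends to $-\bar v=0$, because $\int(\phi_u-\phi_0)\,d\Lambda=0$ and, by (C3), the part of the latter integral over $\{y\le R\}$ tends to $\la u,\bar v\ra$.

Thus (\ref{b7}), (\ref{b8}) and the second moment bound remain valid, and the observations with $y>R_0$ contribute a factor that tends to $1$. On $D_k$, $L=L_{R_0}$ is the density $dP_u/dQ$. It is a random constant times the indicator of
\begin{align*}
\tau(u):=\min_{y_i\le R_0}(y_i+\la u,v_i\ra)>0 .
\end{align*}
For compact $G\subset D_k$, we have $\max_G\tau\ne0$ almost surely. Indeed, given the $v_i$, the $y_i$ have a joint density, and adding $t$ to all of them adds $t$ to $\max_G\tau$. Hence the convergence of the points in Section \ref{aB2} gives convergence in law, and in mean, of $\sup_GL_n$ and of $L_n(0)^sL_n(u_n)^{1-s}$ for $u_n\to u$. This proves (\ref{loc}). It also proves (\ref{ren}), since the inner integral in Appendix \ref{aA} is now $s\la u,v\ra_-+(1-s)\la u,v\ra_+$. Appendix \ref{aC} then applies without change.

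To calculate $W_\theta$, replace $\mu$ by $\bar\mu_\theta$ as in Appendix \ref{aE}. Regard $(y,v)$ and $(-y,-v)$ as the two orientations of the hyperplane $\{u:y+\la u,v\ra=0\}$. By evenness, the unoriented hyperplanes under $P_u$ form a Poisson process whose intensity is the image of $\frac12dy\,d\bar\mu_\theta$, for every $u$. Given these hyperplanes, the orientations reveal exactly the cell containing $u$. Hence $W_\theta(G)$ is the expected number of cells that meet $G$.

Let $G$ be convex. Almost surely, hyperplanes with dependent normals have no common point, and no intersection of hyperplanes meets $G$ only in its relative boundary. By the usual induction on the number of hyperplanes, the number of cells meeting $G$ then equals the number of sets of hyperplanes, including the empty set, whose intersection meets $G$. The Mecke formula gives
\begin{align*}
W_\theta(G)=\sum_{j=0}^d\frac1{2^jj!}\int\bigl|\{(\la u,v_1\ra,\dots,\la u,v_j\ra):u\in G\}\bigr|\,d\bar\mu_\theta^{\otimes j}.
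\end{align*}
The $j$-th term is an even, continuous, translation invariant valuation of degree $j$. For $G$ in a $j$-dimensional subspace $E$, it equals $2^{-j}$ times the volume of $G$ in $E$ times
\begin{align*}
\frac1{j!}\int|\det(v_1',\dots,v_j')|\,d\bar\mu_\theta^{\otimes j},
\end{align*}
where $v'$ is the projection of $v$ onto $E$. By the volume formula for zonoids \cite[Section 5.3]{Sc}, this is the volume of the body in $E$ with support function $\frac12\int|\la u,v\ra|\,d\bar\mu_\theta=F_\theta(u)$. That body is the dual unit ball of $F_\theta|_E$. By Klain's theorem, the $j$-th term is $c_{1,j}V_j(G)$.

\end{document}
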